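# Learning in Strategic Queuing Systems with Early Refusal

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers that choose servers by no-regret learning need spare server capacity to keep their queues stable. With one-packet buffers and arrival rates at most $\lambda$, the required overprovisioning factor is known to be exactly $1/(1-\lambda)$. In that model, a server accepts a packet whenever it has room. We ask whether it should.

We give each server $b$ slots and let it refuse a packet with a probability that depends only on how many packets it holds. We show that the best such rule has factor $(1-\lambda)^{-1/b}$, up to a multiplicative constant that tends to 1 as $b$ grows, uniformly in $\lambda$. Thus a second slot already reduces the factor to the order of its square root. Moreover, buffers whose size is independent of the numbers of queues and servers make arbitrary no-regret learners stable with only $1+\varepsilon$ times the total arrival rate. Servers that accept whenever they have room cannot achieve this with any buffer size.

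## 1 Introduction

A router can find good servers by trial and error, treating each accepted packet as a reward. When many routers do this at once, they play a repeated game in which rejected packets carry over to later rounds. Gaitonde and Tardos [2023] asked how much extra capacity keeps such a system stable.

Abel et al. [2025] gave each server a one-packet buffer. They proved that, when arrival rates are below $1/2$, total capacity exceeding three times the total arrival rate suffices, without timestamps. Palma Foster and Tardos [2026] then showed that the exact factor for arrival rates at most $\lambda$ is $1/(1-\lambda)$. They also observed that no change of priorities among simultaneous packets improves it.

Both papers take for granted that a server with room accepts a packet. Refusing looks wasteful, since a queue gets only one attempt per step. However, acceptance is also the only signal that the learners receive. A server that always accepts looks the same when it is idle as when it has one slot left. By sometimes refusing early, it can pass this information to the learners through the reward they already use.

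We determine how much this is worth. Let $C_b(\lambda)$ be the best overprovisioning factor achievable with $b$ slots and an admission probability that depends on the occupancy. Theorems 1 and 3 show that for every $\varepsilon>0$ there is a constant $K_\varepsilon$ such that, for all $b\ge1$ and $\lambda\in(0,1)$,

$$
\Big(\frac{1}{e(b+1)(1-\lambda)}\Big)^{1/b}\ \le\ C_b(\lambda)\ \le\ (1+\varepsilon)\Big(\frac{K_\varepsilon}{1-\lambda}\Big)^{1/b}.
$$

In particular, for $\lambda=1/2$, buffers of constant size lower the factor from 2 to $1+\varepsilon$. Without early refusal, the factor stays above $1.29$ at every buffer size (Lemma 2).

The bounds can also be read at a fixed ratio $\rho<1$ of total arrivals to total capacity. The best rule then tolerates individual arrival rates up to $1-\rho^{\,b+o(b)}$. This exponent is that of the blocking probability of an M/M/1/$b$ queue, although our learners may be correlated and may know the full state of the system.

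The rule uses no timestamps, identities, payments or communication. It does not depend on the numbers of queues and servers, the service rates, or the speed of learning. Our constant $K_\varepsilon$ is very large, so the general bound is asymptotic in nature. When all arrival rates are high, Lemma 5 gives a small constant. For example, $n$ queues of rate $0.99$ are stable with four slots and total capacity $6.4n$, where the one-packet guarantee asks for $99n$.

**Related Work.** The closest papers are those of Abel et al. [2025] and Palma Foster and Tardos [2026]. The latter trade the service guarantee against the regret guarantee within one potential function. Lemma 3 uses that idea, and Lemma 4 restates their sufficient condition for our model. Without buffers, Sentenac et al. [2021] and Freund et al. [2022] obtain stability without overprovisioning by prescribing the queues' algorithm. We assume only low regret.

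Dropping packets before a buffer fills is the Random Early Detection scheme of Floyd and Jacobson [1993]. Dutta et al. [2003] and Gai et al. [2011] study Nash equilibria of games in which users choose sending rates to a single server that drops packets. Gai et al. bring the price of anarchy arbitrarily close to 1 in their game. Our agents instead choose among servers, must resend refused packets, and need not converge.

Prices that grow exponentially with load appear in the online routing algorithm of Awerbuch et al. [1993]. Comparing drift with a fixed randomized routing is standard in the analysis of backpressure [Tassiulas and Ephremides, 1992]. In our setting, a price can be charged only by wasting a transmission, and the resulting retries arrive just when the servers are congested. Controlling these retries is the main work in the proof.

## 2 Model

There are $n$ queues with arrival rates $\lambda_i\in(0,1)$ and $m$ servers with service rates $\mu_j\in(0,1]$. Write $\Lambda=\sum_i\lambda_i$, $M=\sum_j\mu_j$ and $\rho=\Lambda/M$. Each server has $b$ slots. An *admission rule* is a sequence $1=f_0\ge f_1\ge\dots\ge f_b=0$. The system starts empty, and step $t$ has three stages.

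1. Each queue $i$ receives a packet with probability $\lambda_i$, independently. Let $B_{it}$ indicate this arrival. Every queue that now holds a packet sends one to a server of its choice.
2. The queues take *turns* in a uniformly random order. If the chosen server holds $k$ packets at the sender's turn, it admits the packet with probability $f_k$. A refused packet stays in its queue.
3. Each nonempty server $j$ completes one packet with probability $\mu_j$, independently.

For $b=1$ this is the model of Abel et al. For $b\ge2$, a server may admit several packets in one step. The rule $f_0=\dots=f_{b-1}=1$ is called *drop-tail*.

A queue's choice may depend on everything that happened in earlier steps, but not on the current arrivals at other queues. We can therefore reveal $B_{it}$ at the turn of queue $i$, and it is independent of the state at that turn.

Let $V_j$ denote the current occupancy of server $j$. To define rewards, draw a uniform $U\in[0,1]$ at each turn. Server $j$ offers reward 1 if $U<f_{V_j}$ and reward 0 otherwise, and the packet is admitted exactly when the chosen server offers 1. A queue's *regret* over a period is the reward of the best fixed server minus its own reward, both summed over the steps in which it sends.

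**Condition 1.** Time is divided into periods of length $T$. For every queue and period, given any history before the period, the expected positive part of the regret is at most $\delta T$.

Regret is at most $T$, so the high-probability guarantee assumed in the earlier papers implies Condition 1 for any $\delta>0$ and large $T$. For example, EXP3.P [Auer et al., 2002], restarted every period, satisfies it with bandit feedback.

**Definition 1.** A system is *stable* if its expected number of packets is bounded uniformly in time. It is *stable under learning* if there are $\delta>0$ and $T_0$ such that every play satisfying Condition 1 with some $T\ge T_0$ is stable. The *factor* of a rule at rate $\lambda$ is the infimum of the numbers $C$ such that every system with $\max_i\lambda_i\le\lambda$ and $M>C\Lambda$ is stable under learning. Finally, $C_b(\lambda)$ is the infimum of this factor over rules with $b$ slots.

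Before turning to early refusal, we check that storage alone does not bring the factor to 1. As in Abel et al., our examples are sending plans that have low regret in the system at hand.

Consider one queue of rate $\lambda$ and $m$ servers of equal rate $\mu$. A *cyclic plan* has parameters $g<m$ and $L$. In each *phase*, it draws a uniformly random ordered list of $g$ servers and makes its next $L$ attempts cyclically through that list.

If the queue never runs out of packets, the plan and the buffers form a finite Markov chain, which we call the *saturated chain*. From any state, all buffers can be emptied: let every service attempt succeed, and keep each server off the list for $b$ steps. Hence the chain has a unique stationary distribution, and this distribution is symmetric in the servers. Let $s$ be the stationary admission rate, and let $\bar f$ be the stationary mean of $f_{V_j}$ at the start of a step.

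**Lemma 1.** *If $\bar f\le s<\lambda$, then the system is not stable under learning.*

*Proof.* Start from any state, and couple the system with the saturated chain until the first *idle* step, in which the queue has nothing to send. By the ergodic theorem, the saturated chain almost surely has $st+o(t)$ admissions and regret at most $o(t)$ in $t$ steps. The arrivals are independent of this chain and number $\lambda t+o(t)$.

A first idle step at time $t$ requires that the arrivals through $t$ do not exceed the saturated admissions through $t-1$. Almost surely this holds for only finitely many $t$. With positive probability it holds for none, since an arbitrarily long initial run of arrivals has positive probability. Neither statement involves the initial backlog, and the chain has finitely many states.

Restart the coupling after each idle step. The time of the last idle step is then bounded in probability, uniformly over starting states. So the plan satisfies Condition 1 for every $\delta$ and all large $T$, while the backlog grows at rate $\lambda-s$. ∎

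**Lemma 2.** *For every $b$, the factor of drop-tail is at least $(e^\lambda-1)/\lambda$.*

*Proof.* Fix $0<\sigma<\lambda$ and $1<\gamma<(e^\sigma-1)/\sigma$. Take $\mu=\sigma/g$ and $m=\lfloor\gamma g\rfloor$. Within a phase, the listed servers admit at most $gb$ packets more than they complete, so $s\le\sigma+gb/L$.

Consider an attempt at step $t$ of the saturated chain that is not among the first $g$ of its phase. Its server has received nothing since step $t-g$. For $0\le h<g$, the attempt is therefore refused exactly when the server is full at the start of step $t-h$ and its next $h$ service attempts fail. Hence

$$
\Pr[\text{full at }t-h]=(1-\mu)^{-h}\Pr[\text{refused at }t].
$$

Different attempts account for disjoint sets of server–step pairs. Summing over a phase gives

$$
m(1-\bar f)\ge\Big(1-s-\frac gL\Big)\sum_{h=0}^{g-1}(1-\mu)^{-h}.
$$

The sum is asymptotic to $g(e^\sigma-1)/\sigma$, so it exceeds $m$ for large $g$. Taking $L$ large then gives $\bar f\le s<\lambda$, and Lemma 1 applies. The capacity $M=m\mu$ tends to $\gamma\sigma$, which can be made arbitrarily close to $e^\lambda-1$. ∎

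## 3 Analysis

Early refusal removes this obstacle.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $K$ with the following property. For every $b\ge1$ and $\lambda\in(0,1)$, there is an admission rule with $b$ slots under which every system satisfying*

$$
\max_i\lambda_i\le\lambda
\qquad\text{and}\qquad
\sum_j\mu_j\ge(1+\varepsilon)\Big(\frac K{1-\lambda}\Big)^{1/b}\sum_i\lambda_i
$$

*is stable under learning. For systems in which every $\lambda_i\ge\lambda_0$, one can take $\log K$ polynomial in $1/\varepsilon$ and $1/\lambda_0$.*

We pass from negative drift to stability using a special case of a theorem of Pemantle and Rosenthal [1999].

**Theorem 2.** *Let $\Phi_0,\Phi_1,\dots$ be nonnegative random variables adapted to a filtration $(\mathcal F_k)$, with $\Phi_0$ constant and uniformly bounded increments. Suppose there are $\alpha,\beta>0$ such that $\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le-\alpha$ whenever $\Phi_k\ge\beta$. Then $\sup_k\mathbb E\Phi_k<\infty$.*

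Fix a period and assume Condition 1. Expectations are conditional on the history before the period, and sums over $t$ range over its steps. We write $F\lesssim F'$ if $F\le F'+c(\delta T+\sqrt T)$ for a constant $c$ independent of $\delta$, $T$, the play and the history.

Let $Q_i$ be the length of queue $i$, let $\Delta Q_i$ be its change over the period, and put $\Delta Q=\sum_i\Delta Q_i$. Let $a_{it}$ indicate that queue $i$ sends in step $t$, and let $S_{it}$ indicate that its packet is admitted.

We compare each queue with the strategy that picks server $j$ with probability $w_j=\mu_j/M$. This strategy succeeds with probability $u=\sum_jw_jf_{V_j}$. Write $u_{it}$ for the value of $u$ at the turn of queue $i$ in step $t$. The $w$-average of the servers' total rewards differs from $\sum_ta_{it}u_{it}$ by a martingale with increments bounded by 1. Condition 1 therefore gives

$$
\mathbb E\Big(\sum_t(a_{it}u_{it}-S_{it})\Big)^+\lesssim0. \tag{1}
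$$

Let $V_{jt}$ be the occupancy of server $j$ after the last turn of step $t$, and put $D_t=\sum_jw_j(1-f_{V_{jt}})$. Occupancies only rise during the turns, so $u_{it}\ge1-D_t$.

For $1\le k\le b$, let $\nu_k$ be the expected number of admissions in the period that raise a buffer from $k-1$ to $k$. At each server, the numbers of upward and downward crossings between these levels differ by at most one. Together with conservation of packets, this gives

$$
\Big|\nu_k-\mathbb E\sum_{t,j}\mu_j\mathbf 1[V_{jt}=k]\Big|\le m,
\qquad
\sum_k\nu_k=\Lambda T-\mathbb E\Delta Q. \tag{2}
$$

The next lemma reduces stability to a bound on the average of $D_t$.

**Lemma 3.** *Suppose there are constants $c_i\ge0$ and $d<1-\max_i\lambda_i$ such that, in every period,*

$$
\mathbb E\Big[\sum_tD_t+\sum_ic_i\Delta Q_i\Big]\lesssim dT.
$$

*Then the system is stable under learning.*

*Proof.* Use the potential $\Phi=\max_iQ_i+\sum_ic_iQ_i$, sampled between periods. Its increments are bounded.

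If $\Phi\ge3T(1+\sum_ic_i)$, some queue starts with at least $3T$ packets. The queue that is longest at the end of the period then started with at least $T$ packets, so it sent in every step. Any queue $i$ that sends in every step satisfies

$$
\Delta Q_i\le(\lambda_i-1)T+\sum_tD_t+R_i,
\qquad
R_i=\sum_t(B_{it}-\lambda_i)+\sum_t(a_{it}u_{it}-S_{it}).
$$

Thus $\max_iQ_i$ increases by at most $(\max_i\lambda_i-1)T+\sum_tD_t+\sum_iR_i^+$. By (1) and the independence of arrivals, $\mathbb ER_i^+\lesssim0$. Consequently,

$$
\mathbb E\Delta\Phi\lesssim-(1-\max_i\lambda_i-d)T.
$$

For small $\delta$ and large $T$ the drift is negative, and Theorem 2 applies. The buffers hold at most $mb$ further packets. ∎

One consequence is that every rule retains the guarantee of Palma Foster and Tardos.

**Lemma 4.** *Under any admission rule, a system with $\rho<1-\max_i\lambda_i$ is stable under learning.*

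*Proof.* By (2), $M\,\mathbb E\sum_tD_t\lesssim\sum_k\nu_k(1-f_k)\le\Lambda T-\mathbb E\Delta Q$. Apply Lemma 3 with $d=\rho$. ∎

A second consequence shows where the $b$-th root comes from.

**Lemma 5.** *Let $\theta=(1-\lambda)^{-1/b}$ and $f_k=1-\theta^{k-b}$ for $k\ge1$. If $\max_i\lambda_i\le\lambda$ and $M\ge2\theta n$, then the system is stable under learning.*

*Proof.* Let $R$ be the expected number of refusals. By (1), $R\lesssim n\,\mathbb E\sum_tD_t$.

In expectation, at least $\nu_k$ attempts meet occupancy $k-1$. Using (2), we get

$$
\begin{aligned}
R&\ge\sum_{k\ge2}\nu_k\theta^{k-1-b}
=\frac1\theta\sum_{k\ge1}\nu_k(1-f_k)-\theta^{-b}\nu_1\\
&\gtrsim 2n\,\mathbb E\sum_tD_t-(1-\lambda)(\Lambda T-\mathbb E\Delta Q).
\end{aligned}
$$

Comparing the two bounds gives the hypothesis of Lemma 3 with $d=(1-\lambda)\Lambda/n<1-\lambda$. ∎

Lemma 5 budgets for every queue sending in every step. To prove Theorem 1, we must replace $2n$ by $(1+\varepsilon)\Lambda$, although $n$ may be arbitrarily larger than $\Lambda$. The difficulty is that many slow queues can be retrying at the same time, precisely when the servers are congested.

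**The rule.** Let $r=\lceil6/\varepsilon\rceil$ and $p=(r+1)^{-r}$. If all arrival rates are at least $\lambda_0$, we may take $p=\lambda_0$ instead. Define

$$
\kappa=\frac p{12(r+1)^3},\qquad
A_0=\frac{4(r+1)}{\kappa^2},\qquad
A=A_0+r+5.
$$

Let $J$ be the least integer with $(1+1/A)^{-J}\le\kappa$, and from now on put

$$
K=2rA^{J+1},\qquad \theta=\Big(\frac K{1-\lambda}\Big)^{1/b}>1.
$$

Note that $\log K$ is polynomial in $r$ and $1/p$.

Each occupancy $k$ has a *price* $x_k$. Set $x_0=0$ and $x_b=1$, and for $k=b,\dots,2$ set

$$
x_{k-1}=\begin{cases}x_k/(1+\theta/A)&\text{if }x_k>\kappa,\\ x_k/\theta&\text{if }x_k\le\kappa.\end{cases}
$$

The admission rule is

$$
f_k=(1-x_k)^r.
$$

The first case of the recursion occurs at most $J$ times, and each time it divides the price by at least $\theta/A$. Hence $x_1\le A^J\theta^{-(b-1)}$, that is,

$$
\frac{Ax_1}\theta\le\frac{1-\lambda}{2r}. \tag{3}
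$$

The hypothesis of Theorem 1 implies

$$
\rho\le\frac r{(r+6)\theta}. \tag{4}
$$

If $\Lambda<\kappa$, then $\rho<1-\kappa<1-\max_i\lambda_i$, and Lemma 4 proves the theorem. We therefore assume $\Lambda\ge\kappa$.

We follow two averages of the prices,

$$
y=\sum_jw_jx_{V_j},\qquad z=\sum_jw_j\max\{x_{V_j},\kappa\}.
$$

They satisfy $y\le z\le y+\kappa$, and convexity gives

$$
u\ge(1-y)^r\ge1-ry. \tag{5}
$$

Let $y_t$ be the value of $y$ after the last turn of step $t$, and let $Z_t$ be the increase of $z$ during the turns of that step. Put $Y=\sum_ty_t$ and $Z=\sum_tZ_t$. Then $y\le y_t$ throughout step $t$, and $D_t\le ry_t$.

**Valuing the waiting packets.** We want to show that a low-regret queue pays, per packet, little more than the average price at the packet's *arrival*, however long the packet waits. To do this, we assign values to waiting packets. The values are used only in the analysis.

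Call queue $i$ *heavy* if $\lambda_i>r/(r+1)$, and *light* otherwise. Put $\ell_i=0$ for heavy queues and $\ell_i=1-\lambda_i^{1/r}$ for light ones. For a light queue, $\ell_i$ is the price at which the admission probability equals its arrival rate.

Let $N=\lceil\Lambda/\kappa\rceil$, so that $N\le2\Lambda/\kappa$. At the start of the period no queue is *marked*. When an empty light queue receives a packet and that packet is refused, the queue becomes marked, unless $N$ queues are marked already. It loses its mark when it next empties. The $q$-th packet in queue $i$ has value

$$
\xi_i(q)=\begin{cases}\min\{\ell_i,\ z+\kappa q\}&\text{if $i$ is marked},\\ \ell_i&\text{otherwise}.\end{cases}
$$

Define $\Psi=(r+1)\sum_i\sum_{q\le Q_i}\xi_i(q)$. Only the first $\lfloor1/\kappa\rfloor$ packets of a marked queue can have a value other than $\ell_i$. This has two consequences.

- At all times, $\big|\Psi-(r+1)\sum_i\ell_iQ_i\big|\le(r+1)N/\kappa$.
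- Raising $z$ by $\zeta$ raises $\Psi$ by at most $(r+1)N\zeta/\kappa$, and lowering $z$ does not raise $\Psi$.

Let $\Delta_{it}\Psi$ be the change in $\Psi$ at the turn of queue $i$ in step $t$, including its arrival, *computed with $z$ held fixed*. If $x$ is the price of the chosen server just before that turn, define

$$
X_{it}=S_{it}(1+rx)-a_{it}u_{it}+\Delta_{it}\Psi .
$$

A *moment* of a step is an instant just before or just after a turn. It is *calm* if $(1-y)^r\ge p$. Let $H_t$ be the number of queues that are marked at some calm moment of step $t$. Each such queue is marked either before the first turn or after the last, so $H_t\le2N$.

**Lemma 6.** *In every step, $\ \mathbb E\sum_iX_{it}\le(r+3)\Lambda\,\mathbb Ey_t+3(r+1)\kappa\,\mathbb EH_t$.*

*Proof.* The convex function $G(\xi)=(1-\xi)^{r+1}$ lies above its tangent at $x$. This says that

$$
(1-x)^r\big(1+rx-(r+1)\xi\big)\le G(\xi)\qquad\text{for all }x,\xi\in[0,1]. \tag{6}
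$$

Since $(1-x)^r$ is the admission probability, (6) bounds the expectation of $S_{it}(1+rx-(r+1)\xi)$ whichever server is chosen. Also, $G(y)\le u$ by (5). Condition on everything revealed before the turn of queue $i$, and consider three cases.

*Queue $i$ is heavy.* Its packets have value 0. By (6) with $\xi=0$ and by (5),

$$
\mathbb EX_{it}\le1-u\le ry\le(r+1)\lambda_iy.
$$

*Queue $i$ is light and is nonempty before its arrival.* Let $\xi=\xi_i(Q_i)$ and $\xi'=\xi_i(Q_i+1)\ge\xi$. Without an arrival, $\Delta_{it}\Psi=-(r+1)\xi S_{it}$. With an arrival, $\Delta_{it}\Psi=(r+1)\xi'(1-S_{it})$. Using (6) and $G(\xi')\le G(\xi)$, we get

$$
\mathbb EX_{it}\le G(\xi)-G(y)+(r+1)\lambda_i\xi'.
$$

The convex function $\phi(v)=G(v)+(r+1)\lambda_iv$ is minimized on $[0,1]$ at $\ell_i$. Since $\min\{y,\ell_i\}\le\xi\le\ell_i$, we have $\phi(\xi)\le\phi(y)$. Therefore

$$
\mathbb EX_{it}\le(r+1)\big(\lambda_iy+\lambda_i(\xi'-\xi)\big).
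$$

*Queue $i$ is light and is empty before its arrival.* Without an arrival, $X_{it}=0$. With an arrival, let $\xi$ be the value the packet would have if refused. Then

$$
X_{it}=\Big[S_{it}\big(1+rx-(r+1)y\big)-u\Big]+(r+1)y+(r+1)(\xi-y)(1-S_{it}).
$$

By (6), the bracket has nonpositive expectation. If $\eta\le\lambda_i$ is the probability that a packet arrives and is refused, then

$$
\mathbb EX_{it}\le(r+1)\big(\lambda_iy+\eta(\xi-y)^+\big).
$$

It remains to bound the *excess*, by which we mean $\lambda_i(\xi'-\xi)$ in the second case and $\eta(\xi-y)^+$ in the third. In both cases the excess is at most $\lambda_i(\ell_i-y)^+$.

Suppose first that the moment before the turn is not calm. If $p=(r+1)^{-r}$, then $1-y<1/(r+1)<y/r$. If $p=\lambda_0$, then $y>\ell_i$. Either way, the excess is at most $\lambda_iy/r$.

If the moment is calm, there are four possibilities.

- The queue is nonempty and unmarked. Its excess is zero.
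- The queue is marked. Its excess is at most $\kappa$, and it is counted in $H_t$.
- The queue is empty and fewer than $N$ queues are marked. Its excess is at most $2\kappa\eta$. With probability $\eta$ it becomes marked. It is then counted in $H_t$, because a refusal leaves $y$ unchanged.
- The queue is empty and $N$ queues are marked. Then $H_t\ge N$, so its excess is at most $\lambda_i\le\lambda_iH_t/N$.

The total expected excess at calm turns is thus at most $(2\kappa+\Lambda/N)\,\mathbb EH_t\le3\kappa\,\mathbb EH_t$. The lemma follows from $y\le y_t$ and $(r+1)(1+1/r)\le r+3$. ∎

We next bound $H_t$. A queue that stays nonempty while prices are calm accumulates regret, so $H_t$ is small on average unless prices rise quickly.

**Lemma 7.**

$$
3(r+1)\kappa\,\mathbb E\sum_tH_t\ \lesssim\ \Lambda\,\mathbb EY-\frac{\mathbb E\Delta Q}{r+1}+12(r+1)N\,\mathbb EZ.
$$

*Proof.* Let $e_{it}$ indicate that queue $i$ is nonempty before its arrival in step $t$. Then $a_{it}=B_{it}+e_{it}(1-B_{it})$, so

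$$
\sum_t(a_{it}u_{it}-S_{it})=\Delta Q_i+\sum_t\big(e_{it}(1-B_{it})u_{it}-B_{it}(1-u_{it})\big).
$$

The arrival $B_{it}$ is independent of $(e_{it},u_{it})$. By (1) and (5),

$$
\mathbb E\Delta Q_i+(1-\lambda_i)\,\mathbb E\sum_te_{it}u_{it}\lesssim r\lambda_i\,\mathbb EY.
$$

Put $W_t=\sum_{i\text{ light}}e_{it}u_{it}$. Light queues have $1-\lambda_i\ge1/(r+1)$, so summing over all queues gives

$$
\frac1{r+1}\,\mathbb E\sum_tW_t\lesssim r\Lambda\,\mathbb EY-\mathbb E\Delta Q. \tag{7}
$$

Now let $t$ be any step but the last, and suppose that $Z_t+Z_{t+1}\le\kappa$. A queue that is marked at a calm moment of step $t$ is still nonempty at its next turn, which occurs in step $t$ or $t+1$. By then $z$ has risen by at most $\kappa$, so $y$ has risen by at most $2\kappa$. At that turn, (5) gives $u\ge p-2r\kappa\ge p/2$. The queue therefore contributes at least $p/2$ to $W_t+W_{t+1}$.

If instead $Z_t+Z_{t+1}>\kappa$, we use $H_t\le2N$. In both cases,

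$$
H_t\le\frac2p(W_t+W_{t+1})+\frac{2N}\kappa(Z_t+Z_{t+1}).
$$

Hence $\sum_tH_t\le\frac4p\sum_tW_t+\frac{4N}\kappa Z+2N$. Multiply by $3(r+1)\kappa$. By the choice of $\kappa$, the coefficient of $\sum_tW_t$ becomes $(r+1)^{-2}$, and (7) completes the proof. ∎

These two lemmas bound the prices that the queues pay. The theorem follows by comparing this bound with the prices that the servers collect.

*Proof of Theorem 1.* By (1), the definition of $X_{it}$, and the two properties of $\Psi$,

$$
r\sum_k\nu_kx_{k-1}+(r+1)\sum_i\ell_i\,\mathbb E\Delta Q_i
\ \lesssim\ \mathbb E\sum_{i,t}X_{it}+\frac{(r+1)N}\kappa\,\mathbb EZ.
$$

Put $c_i=(r+1)\ell_i+1/(r+1)$ and apply Lemmas 6 and 7. Since $(r+1)N(12+1/\kappa)\le A_0\Lambda$, we obtain

$$
r\sum_k\nu_kx_{k-1}+\sum_ic_i\,\mathbb E\Delta Q_i\ \lesssim\ (r+4)\Lambda\,\mathbb EY+A_0\Lambda\,\mathbb EZ. \tag{8}
$$

Both terms on the right can be bounded in terms of admissions. By (2),

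$$
\Lambda\,\mathbb EY\lesssim\rho\sum_k\nu_kx_k.
$$

An admission into level $k$ leaves $z$ unchanged if $x_k\le\kappa$. Otherwise it raises $z$ by at most $(x_k-x_{k-1})/M$, since $w_j\le1/M$. Thus

$$
\Lambda\,\mathbb EZ\le\rho\sum_k\nu_k(x_k-x_{k-1})\mathbf 1[x_k>\kappa].
$$

Adding $\Lambda\,\mathbb EY$ to both sides of (8) now gives

$$
\Lambda\,\mathbb EY+\sum_ic_i\,\mathbb E\Delta Q_i\ \lesssim\ \sum_k\nu_k(\rho P_k-rx_{k-1}), \tag{9}
$$

where $P_k=(r+5)x_k+A_0(x_k-x_{k-1})\mathbf 1[x_k>\kappa]$.

Consider $k\ge2$. If $x_k\le\kappa$, then $P_k=(r+5)\theta x_{k-1}$. If $x_k>\kappa$, then

$$
P_k=(r+5)x_{k-1}+A(x_k-x_{k-1})=(r+5+\theta)x_{k-1}.
$$

In both cases $P_k\le(r+6)\theta x_{k-1}$, so by (4) the $k$-th term on the right of (9) is nonpositive.

For $k=1$, (3) and (4) give $\rho P_1\le Ax_1/\theta\le(1-\lambda)/(2r)$. Also, $\nu_1\le\Lambda T-\mathbb E\Delta Q$ by (2). Therefore

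$$
\Lambda\,\mathbb EY+\sum_i\Big(c_i+\frac{1-\lambda}{2r}\Big)\mathbb E\Delta Q_i\ \lesssim\ \frac{1-\lambda}{2r}\,\Lambda T.
$$

Multiply by $r/\Lambda$ and use $\sum_tD_t\le rY$. This gives the hypothesis of Lemma 3 with $d=(1-\lambda)/2$, so the system is stable under learning. ∎

No rule improves on the $b$-th root. The example is the uniformly random sender of Abel et al., now facing an arbitrary admission rule.

**Theorem 3 (Lower Bound).** *For every $b\ge1$ and $\lambda\in(0,1)$,*

$$
C_b(\lambda)\ge\big(e(b+1)(1-\lambda)\big)^{-1/b}.
$$

*Proof.* Every factor is at least 1, so it suffices to rule out each $C\ge1$ below the stated bound. Fix a rule. Take one queue of rate $\lambda$ and $m$ servers of rate $\mu=M/m$, where $M=(1+1/b)C>C\lambda$. Use the cyclic plan with $g=L=1$, which picks a uniformly random server for each attempt. For this plan $s=\bar f$.

In the saturated chain, let $\pi$ and $\pi^+$ be the stationary distributions of one server's occupancy before and after admissions. Balancing upward and downward crossings gives $\pi_kf_k/m=\mu\pi^+_{k+1}$ for $k<b$. Summing over $k$ yields

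$$
\pi_0\ge\pi_0^+\ge1-\frac1M\ge\frac1{b+1}.
$$

Put $\alpha=(1-\mu)/M<1$. Then $\pi_{k+1}\ge(1-\mu)\pi^+_{k+1}=\alpha\pi_kf_k$, and so

$$
\pi_k\le\pi_k(1-f_k)+\pi_{k+1}/\alpha .
$$

Iterating this inequality and using $f_b=0$, we get

$$
\pi_0\le\sum_{k=0}^b\alpha^{-k}\pi_k(1-f_k)\le\alpha^{-b}(1-s).
$$

Since $M^b\le eC^b$, it follows that

$$
1-s\ge\frac{(1-\mu)^b}{e(b+1)C^b}.
$$

By the choice of $C$, this exceeds $1-\lambda$ for large $m$. Thus $\bar f=s<\lambda$, and Lemma 1 applies. ∎

## 4 Conclusion

When admission is the learners' reward, a buffer both stores packets and signals congestion. Refusing with a probability that grows geometrically with occupancy makes each slot informative. It reduces the overprovisioning factor from $1/(1-\lambda)$ to essentially its $b$-th root, and no occupancy-based rule does asymptotically better.

Two questions remain open. The first is the rate at which $C_b(1/2)$ tends to 1. Our proof reaches $1+\varepsilon$ with polynomially many slots when arrival rates are bounded below, but needs $(1/\varepsilon)^{O(1/\varepsilon)}$ slots in general. The second is whether the buffer size can remain independent of the size of the system when each queue can reach only some of the servers.
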